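\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\com}{\mathsf{com}}
\newcommand{\occ}{\mathsf{occ}}
\newcommand{\est}{\mathsf{est}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Plab}{P_{\mathrm{lab}}}

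\begin{document}
\title{Matrix Completion in Group Testing\\ without the Sample Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix completion in group testing, introduced by Tran and Bui, asks for a measurement matrix $\mM$ given a partly erased copy $\mG$, a matrix $\mX$ of random defective sets, and the outcomes $\mY=\mM\odot\mX$. We show that for a reliable design, $\mX$ and $\mG$ are almost worthless. We work with $n$ items, polynomially small prevalences, and polynomially many tests and samples.

Let $\mM$ be any fixed matrix whose tests are negative with probability bounded away from zero, and for which some decoder that knows $\mM$ errs with probability at most $n^{-C}$ on independent defectives. Suppose that $(\mG,\mX,\mY)$, with a constant erasure rate, determines $\mM$ uniquely with high probability after $s$ samples. We prove that $(1+\varepsilon)s$ outcome vectors alone then give both $\mM$ and $\mX$, up to renaming the items, in quasi-polynomial time. Here $\varepsilon>0$ is arbitrary and $C$ is a sufficiently large constant depending on $\varepsilon$. Thus $O((n/d)\log n)$ outcomes suffice when each sample is a uniform set of $d$ defectives.

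For such samples and every $D$-disjunct matrix with $D\ge Cd\ln n$, we recover $\mX$ at the coupon collector threshold $(1+\varepsilon)(n/d)\ln n$. This takes polynomial time if $D\ge dn^{\Omega(1)}$. For error-tolerant disjunct matrices whose tests satisfy the same negativity condition, $O((n/d)\log n)$ outcomes suffice under known binary noise.
\end{abstract}

\section{Introduction}

In group testing, items are examined in pools, and a pool is positive exactly when one of its members is defective~\cite{dorfman}. The pools are the rows of a matrix $\mM\in\{0,1\}^{t\times n}$, which the decoder is normally assumed to know. Tran and Bui~\cite{tranbui} asked how to recover this matrix by watching it in use.

Formally, the columns of a binary \emph{sample matrix} $\mX$ are random defective sets, and the \emph{outcome matrix} is
\begin{equation}
\mY=\mM\odot\mX,\qquad y_{i\sigma}=\bigvee_{j=1}^n(m_{ij}\wedge x_{j\sigma}).
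\end{equation}
The \emph{missing matrix} $\mG$ arises by erasing each entry of $\mM$ independently with probability $q$. In the matrix completion in group testing (MCGT) problem of~\cite{tranbui}, one is given $\mG$, $\mX$ and $\mY$ and must find $\mM$. We call this the \emph{labelled} problem.

In the \emph{blind} problem, one is given only $\mY$. An algorithm \emph{succeeds} if it returns $\mM$ and $\mX$ up to one permutation of the items, applied to the columns of $\mM$ and the rows of $\mX$. Our objective is to compare the numbers of samples needed in the two problems for each individual matrix $\mM$. We assume no randomness in $\mM$, and in the main case of interest $n$ is much larger than both dimensions of $\mY$.

\subsection{Motivation}

Two applications are proposed in~\cite{tranbui}. In cross-domain recommendation, $\mX$ lists the latent features of the rated items. In connectome reconstruction, it lists the activity of one of two populations of neurons. In both, $\mX$ is hard to obtain. The same is true in group testing itself, where the defective sets are the very thing the tests are meant to find.

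There is an apparent circularity: one needs $\mM$ to decode $\mX$, and $\mX$ to learn $\mM$. Our results say that it can be broken at almost no cost in samples, provided that decoding would have been sufficiently reliable had $\mM$ been known.

\subsection{Related work}

\subsubsection{Group testing}
Disjunct matrices go back to Kautz and Singleton~\cite{ks}. Their construction also gives order-optimal designs for random defectives~\cite{inan}. The COMP decoder declares an item defective when all its tests are positive. We use it and its thresholded version for noisy tests~\cite{chan}. We also use the standard observation that an item whose tests are covered by other defectives causes trouble for every decoder; see~\cite{abj}. Cheraghchi et al.~\cite{chkv} allow the actual pools to differ randomly from a known design.

\subsubsection{Matrix completion}
Tran and Bui~\cite{tranbui} turn the labelled problem into one group testing problem for each row, and give success bounds for Bernoulli matrices. Their reduction needs $\mX$. They also observe that a very dense row cannot be completed from any number of samples. We adopt their problem, but use none of their results.

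\subsubsection{Boolean matrix factorization}
The blind problem is that of factoring $\mY$, or of learning a layer of OR gates from its outputs. Kearns et al.~\cite{kmrrss} and Kearns and Mansour~\cite{km} learn arbitrary networks of this kind with bounds exponential in the fan-in, which is about $n/d$ for an efficient pooling design. Arora et al.~\cite{agmr} approximately learn noisy-OR networks from polynomially many samples, under assumptions that hold for certain random networks. G\"obel et al.~\cite{grs} treat a symmetric factorization with a random factor. Lin and Xu~\cite{linxu} characterize identifiability from the exact output distribution.

\subsubsection{Dictionary learning}
For the additive model $\mY=\mM\mX$, Arora, Ge and Moitra~\cite{agm} cluster the samples that share an item. Closest in spirit to our work is that of Arora, Bhaskara, Ge and Ma~\cite{abgm}. They propose to learn dictionaries whose features are \emph{individually recoverable} by an observer who knows the dictionary. They obtain a quasi-polynomial algorithm with polynomially many samples under bounds on pairwise column intersections, and ask for a more precise condition with a matching algorithm. Theorem~\ref{thm:main} gives an answer in the Boolean model. We know of no earlier result that reaches even the order of the labelled sample complexity for all reliable designs.

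\subsection{Notation}

We identify a binary vector with its support. Table~\ref{tab} lists the notation used throughout.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
\textbf{Notation}&\textbf{Definition}\\\hline
$n$, $t$& Numbers of items and tests\\\hline
$s$, $S$& Numbers of samples in the labelled and blind problems\\\hline
$\cA_j$& Column $j$ of $\mM$, as a subset of $[t]$\\\hline
$\by(\bz)$& $\bigcup_{j\in\bz}\cA_j$, the outcome of the defective set $\bz$\\\hline
$\bx_\sigma$, $\by_\sigma$& Sample $\sigma$ and its outcome $\by(\bx_\sigma)$\\\hline
$\cX_j$& $\{\sigma\in[S]: j\in\bx_\sigma\}$\\\hline
$\com(\cB)$& $\bigcap_{\sigma\in\cB}\by_\sigma$, for a nonempty $\cB\subseteq[S]$\\\hline
$\occ(\cF)$& $\{\sigma\in[S]:\cF\subseteq\by_\sigma\}$, for $\cF\subseteq[t]$\\\hline
\end{tabular}
\caption{Notation}
\label{tab}
\end{table}

Fix constants $0<c<1$ and $K\ge2$, and put $\lambda=n^{c/4}$. \emph{We always assume that $t$ and the number of samples are at most $n^K$}, and that $n$ is large in terms of the fixed constants. The samples are independent and follow one of two models.
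\begin{itemize}
\item[(I)] Items are independently defective, item $j$ with probability $\rho_j\in[n^{-K},n^{-c}]$.
\item[(U)] The defective set is a uniform $d$-subset of $[n]$, as in~\cite{tranbui}, with $1\le d\le n^{1-c}$. Here $\rho_j=d/n$.
\end{itemize}
We write $\rho=\min_j\rho_j$.

\begin{definition}
The matrix $\mM$ is \emph{$a$-balanced} if each test is negative with probability at least $a$. It is \emph{$D$-disjunct} if no column lies in a union of at most $D$ others. We write $\err(\mM)$ for the least error probability of a decoder that knows $\mM$ and must find $\bx$ from $\by(\bx)$, when items are independently defective with probabilities $\rho_j$. This definition of $\err$ is used in both models.
\end{definition}

\begin{definition}
We write $\Plab(s)$ for the probability that the labelled problem with $s$ samples has a second solution. A second solution is a binary matrix $\mM'\ne\mM$ that agrees with the unerased entries of $\mG$ and satisfies $\mM'\odot\mX=\mY$.
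\end{definition}

In both models, for every test $i$ and item $j$,
\begin{equation}\label{eq:cond}
\Pr(\text{no item of test $i$ other than $j$ is defective}\mid j\in\bx)\ge\Pr(\text{test $i$ is negative}).
\end{equation}
This is clear in (I). In (U), for a test with $k$ items, it follows from $\binom{n-1-k}{d-1}/\binom{n-1}{d-1}\ge\binom{n-k}{d}/\binom nd$.

\subsection{Contributions}

Under the standing assumptions above, we prove four results.
\begin{enumerate}
\item Suppose that $\mM$ is balanced and $\err(\mM)\le n^{-C}$, or that $\mM$ is $Cd$-disjunct in model (U). Then blind recovery needs at most $1+\varepsilon$ times as many samples as the labelled problem needs to have a unique solution with high probability (Theorem~\ref{thm:main}). The constant $C$ depends on $\varepsilon$. The algorithm does not know the prevalences.
\item In model (U), if $\mM$ is $D$-disjunct with $D\ge Cd\ln n$, then $\mX$ can be computed from $(1+\varepsilon)(n/d)\ln n$ outcomes (Theorem~\ref{thm:coupon}). With $(1-\varepsilon)(n/d)\ln n$ samples, some items have not even appeared. The running time is polynomial if $D\ge dn^{\Omega(1)}$.
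\item The condition on $\err(\mM)$ in the first result cannot be weakened to $\err(\mM)=o(1)$. Labels can then save a polynomial factor (Proposition~\ref{prop:nec}).
\item For balanced, error-tolerant $(C\ln n)$-disjunct matrices with columns of weight at least $C\ln n$, and a common known prevalence $d/n$, blind recovery needs $O((n/d)\log n)$ samples under known binary noise (Theorem~\ref{thm:noise}).
\end{enumerate}

\section{Finding the columns in the outcome matrix}

In this section we describe the algorithm and prove the two lemmas behind it.

\subsection{Construction}

Once there are enough samples, each column $\cA_j$ is an intersection of outcomes. There are also very many other intersections, and they may occur just as often as the columns do. We tell them apart by combining outcomes.

In a reliable design, a union of a few outcomes contains $\cA_j$ only if one of those outcomes already does. We will show that, among sets that are neither too frequent nor too unlikely, only subsets of columns behave in this way.

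Given $0<\varepsilon\le1$, set
\begin{equation}\label{eq:par}
\delta=\frac\varepsilon4,\qquad g=\left\lceil\frac{8(K+1)}{c\delta}\right\rceil,\qquad r=2g+1,\qquad \ell=\frac{S}{\lambda^2}.
\end{equation}
Algorithm~\ref{alg} has one more parameter $b$, a positive integer or $\infty$, which limits the search. For finite $b$ it runs in time $n^{O(b)}$.

\begin{algorithm}[ht]
\caption{Blind recovery}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} outcomes $\by_1,\dots,\by_S$ and parameters $\delta,r,\ell,b$.
\For{each $\cB\subseteq[S]$ with $1\le|\cB|\le2b$}
\State Put $\cF=\com(\cB)$. Accept $\cF$ if both of the following hold:
\State \quad (i) $(1+\delta)|\cB|\le|\occ(\cF)|\le\ell$;
\State \quad (ii) $\cF$ is not contained in a union of at most $r$ outcomes $\by_\sigma$ with $\sigma\notin\occ(\cF)$.
\EndFor
\State \textbf{Output:} the inclusion-maximal accepted sets $\cF$ as the columns of $\mM$, and the corresponding sets $\occ(\cF)$ as the rows of $\mX$.
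\end{algorithmic}
\end{algorithm}

The pairs $(\cF,\occ(\cF))$ are the formal concepts used in Boolean factorization heuristics~\cite{bv}. Condition (i) is analysed by the usual sample compression argument~\cite{fw}. The new ingredients are condition (ii) and its analysis.

\subsection{Assembling an increasing event from a few samples}

Let $\cH$ be an increasing family of subsets of $[n]$, and let $\bx$ be a sample. Define
\[
\Phi(\bz)=\Pr(\bz\cup\bx\in\cH)\qquad(\bz\subseteq[n]).
\]
The first lemma says that $\Phi$ can be increased by a large factor with one moderately lucky sample and one freely chosen item. It is reminiscent of the boosters in Bourgain's sharp threshold theorem~\cite{friedgut}, but its proof is elementary.

\begin{lemma}\label{lem:boost}
In both models, for $0<\beta\le1$,
\[
\Pr\big(\Phi(\bx\cup\{j\})\ge\beta\text{ for some }j\in[n]\big)\ge\min\{1,\Phi(\emptyset)/\beta\}.
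\]
\end{lemma}

\begin{proof}
Reveal $\bx$ through a chain $\emptyset=\bz_0\subseteq\bz_1\subseteq\cdots$ that ends at $\bx$ and adds at most one item at each step. In (I), take $\bz_i=\bx\cap[i]$. In (U), take the first $i$ defectives in a uniformly random order. In both cases
\begin{equation}\label{eq:dom}
\Pr(\bx\in\cH\mid\bz_0,\dots,\bz_i)\le\Phi(\bz_i),
\end{equation}
because the unrevealed defectives can be coupled to lie inside a fresh sample. For (U), note that a fresh sample has at least $d-i$ items outside $\bz_i$, and these form a uniform set given their number.

Call $\bz$ \emph{ready} if $\Phi(\bz\cup\{j\})\ge\beta$ for some $j$. Members of $\cH$ are ready, and so are supersets of ready sets. If $\emptyset$ is ready, the probability in the lemma is $1$.

Otherwise, let $T\ge1$ be the first time at which $\bz_T$ is ready, with $T=\infty$ if there is none. If $T<\infty$, then $\bz_T$ is obtained by adding one item to a set that is not ready, so $\Phi(\bz_T)<\beta$. Since $\bx\in\cH$ implies $T<\infty$, inequality~\eqref{eq:dom} gives
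\[
\Phi(\emptyset)=\sum_i\Pr(T=i,\ \bx\in\cH)\le\beta\Pr(T<\infty)=\beta\Pr(\bx\text{ is ready}).\qedhere
\]
\end{proof}

By iterating, we can assemble any increasing event of polynomially small probability from a constant number of samples and items.

\begin{lemma}\label{lem:cover}
Fix an integer $g\ge1$ and suppose that $\Phi(\emptyset)\ge\lambda^{-g}$. Draw $m$ samples, where $n^c/4\le m\le n^K$. Except with probability $\exp(-m/(20\lambda))$, the following holds. For every set $\cB$ of at most $m/(5\lambda)$ samples, there are $g+1$ samples outside $\cB$ and at most $g$ items whose union belongs to $\cH$.
\end{lemma}

\begin{proof}
Fix $0\le h<g$, a sequence of $h$ distinct sample indices, and a sequence of $h$ items. Condition on these samples, and let $\bz$ be their union together with the items. Suppose that $\Phi(\bz)\ge\lambda^{h-g}$. Call another sample $\sigma$ \emph{useful} if $\Phi(\bz\cup\bx_\sigma\cup\{j\})\ge\lambda^{h+1-g}$ for some $j$.

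Apply Lemma~\ref{lem:boost} to the family $\{\bz':\bz\cup\bz'\in\cH\}$. It shows that the other $m-h\ge m/2$ samples are independently useful, each with probability at least $1/\lambda$. By Chernoff's bound, at least $m/(4\lambda)$ are useful, except with probability $\exp(-m/(16\lambda))$. There are at most $(mn)^g$ choices of the sequences, and $m/\lambda\ge n^{3c/4}/4$. So this holds for all choices, except with probability $\exp(-m/(20\lambda))$.

Now let $\cB$ be given. Start from $\bz=\emptyset$, and add a useful sample outside $\cB$ and its item, $g$ times in succession. At the end $\Phi(\bz)=1$. Adding any further sample outside $\cB$ gives a member of $\cH$.
\end{proof}

\section{Bounds on the recovery probability}

We first state the main theorem and derive it from a bound that holds for every matrix. We then apply it to specific designs and examine its hypothesis.

\subsection{General bound}

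\begin{theorem}\label{thm:main}
For $0<\varepsilon\le1$ and $0<a<1$ there is a constant $C=C(c,K,\varepsilon,a)$ with the following property. Suppose that
\begin{itemize}
\item[(A)] the model is (I) or (U), $\mM$ is $a$-balanced, and $\err(\mM)\le n^{-C}$; or
\item[(B)] the model is (U) and $\mM$ is $Cd$-disjunct.
\end{itemize}
Let $0<q\le1$ and $s\ge1$. Given $S\ge(1+\varepsilon)s$ outcomes, Algorithm~\ref{alg} fails to recover $\mM$ and $\mX$, up to renaming the items, with probability at most
\[
\frac{4}{q\varepsilon}\,\Plab(s)+\frac1n.
\]
In case (A) we take $b=\lceil(K+3)a^{-1}\ln n\rceil$, and the running time is $n^{O(\log n)}$. In case (B) we take $b=\infty$.
\end{theorem}

The proof uses two quantities. Let $E_s$ be the event that, for every $j$, the set $\cX_j\cap[s]$ is nonempty and $\com(\cX_j\cap[s])=\cA_j$. This says that COMP, applied to each row with the labels, recovers $\mM$ and that every item has appeared. Put
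\[
e(s)=1-\Pr(E_s),\qquad
\eta_r=\max_j\Pr\Big(\cA_j\subseteq\by\big((\bx_1\cup\dots\cup\bx_r)\setminus\{j\}\big)\Big).
\]

\begin{prop}\label{prop:gen}
Let $\mM$ be any matrix whose tests are each positive with probability at most $\pi$, and let $S\ge(1+\varepsilon)s$. With the parameters~\eqref{eq:par}, Algorithm~\ref{alg} fails with probability at most
\[
\frac4\varepsilon\,e(s)+nS^r\eta_r+nt\pi^b+\frac4{n^2}.
\]
The third term is omitted when $b=\infty$.
\end{prop}

\begin{proof}
If $S<n^c/2$, then item $1$ is in no sample with probability at least $1/2$. In that case $e(s)\ge1/2$ and the bound is trivial. So assume $S\ge n^c/2$.

\emph{Step 1: every column is an intersection with samples to spare.}
Call $j$ \emph{stable} if some nonempty $\cB\subseteq\cX_j$ satisfies $\com(\cB)=\cA_j$ and $(1+\delta)|\cB|\le|\cX_j|$. We claim that
\begin{equation}\label{eq:stable}
\Pr(\text{some item is not stable})\le e(s)/\delta.
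\end{equation}

Draw the $S$ samples and then reorder them uniformly at random. This does not change their law. Condition on the samples before reordering, and suppose that some item $j$ is not stable. If $\cX_j$ is empty, $E_s$ fails. Otherwise, let $Z$ be the fraction of $\cX_j$ that is moved to the last $S-s$ positions. Then $0\le Z\le1$ and
\[
\mathbb E Z=\frac{S-s}{S}\ge\frac{\varepsilon}{1+\varepsilon}\ge2\delta,
\]
so $\Pr(Z\ge\delta)\ge\delta$. If $Z\ge\delta$, the part $\cB$ of $\cX_j$ in the first $s$ positions satisfies $(1+\delta)|\cB|\le|\cX_j|$. Since $j$ is not stable, $E_s$ fails. This proves~\eqref{eq:stable}.

Suppose that $b$ is finite. By~\eqref{eq:cond}, except with probability $nt\pi^b$, every item with $|\cX_j|\ge2b$ has $\cA_j$ as the intersection of its first $b$ outcomes. On this event, every stable item has a set $\cB$ as above with $|\cB|\le2b$.

\emph{Step 2: every column is accepted.}
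We have $\mathbb E|\cX_j|\le Sn^{-c}=\ell n^{-c/2}$ and $\ell\ge n^{c/2}/2$. So $|\cX_j|\le\ell$ for all $j$, except with probability $n^{-2}$. Also, except with probability $nS^r\eta_r$,
\begin{equation}\label{eq:nocover}
\cA_j\not\subseteq\by\Big(\bigcup_{\sigma\in\Sigma}\bx_\sigma\setminus\{j\}\Big)\quad\text{for all $j$ and all $\Sigma\subseteq[S]$ with $|\Sigma|\le r$.}
\end{equation}

Assume these events and those of Step 1. By~\eqref{eq:nocover}, $\occ(\cA_j)=\cX_j$ and $\cA_j$ satisfies (ii). By Step 1 it satisfies (i) for a set $\cB$ that the algorithm examines. Every item appears in some sample, so~\eqref{eq:nocover} also shows that $\cA_j\not\subseteq\cA_{j'}$ whenever $j\ne j'$.

\emph{Step 3: a set satisfying (i) is not too unlikely.}
Let $p(\cF)$ be the probability that the outcome of a fresh sample contains $\cF$. By~\eqref{eq:par},
\[
S\lambda^{-g}\le n^{K-2(K+1)/\delta}\le n^{-(K+2)/\delta}.
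\]
Fix $\cB$ of size $k\ge1$ and condition on its samples. This fixes $\cF=\com(\cB)$. Condition (i) requires that at least $\lceil\delta k\rceil$ other outcomes contain $\cF$. If $p(\cF)<\lambda^{-g}$, this has probability at most
\[
(S\lambda^{-g})^{\lceil\delta k\rceil}\le n^{-(K+2)k}.
\]
There are at most $n^{Kk}$ sets $\cB$ of size $k$. Hence every accepted set has $p(\cF)\ge\lambda^{-g}$, except with probability $\sum_{k\ge1}n^{-2k}\le2n^{-2}$.

\emph{Step 4: every accepted set lies in a column.}
Fix $\cB$ with $1\le|\cB|\le\ell$, condition on its samples, and suppose that $\cF=\com(\cB)$ has $p(\cF)\ge\lambda^{-g}$. Apply Lemma~\ref{lem:cover} to $\cH=\{\bz:\cF\subseteq\by(\bz)\}$ and the other $m\ge S/2$ samples. Its conclusion holds for all these sets $\cB$ simultaneously, except with probability
\[
S^\ell\exp\Big(-\frac S{40\lambda}\Big)=\exp\Big(\frac{S\ln S}{\lambda^2}-\frac S{40\lambda}\Big)\le n^{-2}.
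\]

Now let $\cF$ be accepted. We have $|\occ(\cF)|\le\ell\le m/(5\lambda)$. So $\cF$ is covered by the outcomes of $g+1$ samples outside $\occ(\cF)$ and the columns of at most $g$ items. If each of these items appeared in a sample outside $\occ(\cF)$, then at most $2g+1=r$ such samples would cover $\cF$, contrary to (ii). Therefore one of the items, say $j$, has $\cX_j\subseteq\occ(\cF)$. Since $j$ is stable,
\[
\cF\subseteq\com(\cX_j)=\cA_j.
\]

By Steps 2 and 4, the maximal accepted sets are exactly $\cA_1,\dots,\cA_n$, and $\occ(\cA_j)=\cX_j$. Adding the exceptional probabilities gives the bound.
\end{proof}

It remains to pass from an arbitrary decoder for one sample to COMP on a union of $r$ samples. The next lemma does this. It is proved in Appendix~\ref{app:rel}.

\begin{lemma}\label{lem:rel}
Let $\mM$ be $a$-balanced. For all integers $r\ge1$ and $D\ge0$,
\[
\eta_r\le2^r\left(r^Dn^K\err(\mM)+(1-a^r)^{D+1}\right).
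\]
If $\mM$ is also $D$-disjunct, then $\err(\mM)\le n(1-a)^{D+1}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $E_s$ fails for item $j$. If $j$ is in none of the first $s$ samples, any entry of column $j$ can be flipped without changing their outcomes. Otherwise some test $i\notin\cA_j$ is positive in all those samples that contain $j$, and entry $(i,j)$ can be flipped. The entry is erased with probability $q$, independently of the samples. Hence $\Plab(s)\ge q\,e(s)$.

In case (B), take $C=r$. Then $\eta_r=0$, and Proposition~\ref{prop:gen} gives the result.

In case (A), we have $nt(1-a)^b\le n^{-2}$. Put $R=Kr+4$ and $D=\lceil Ra^{-r}\ln n\rceil$, so that $(1-a^r)^{D+1}\le n^{-R}$. Since $r^D$ is polynomial in $n$, we can choose $C$ with $r^Dn^{K-C}\le n^{-R}$. Lemma~\ref{lem:rel} then gives $nS^r\eta_r\le2^{r+1}n^{-3}\le n^{-2}$. The last three terms in Proposition~\ref{prop:gen} sum to at most $6n^{-2}\le1/n$.
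\end{proof}

\begin{remark}
The missing matrix can restore the names of the items. Suppose that $q<1$ and that any two columns differ in at least $3\ln n/\ln(1/q)$ rows. By a union bound, with probability at least $1-1/n$ each column of $\mG$ is compatible with only one column of $\mM$. The original MCGT problem is then solved without $\mX$.
\end{remark}

\subsection{Instantiations}

\subsubsection{Reliable designs}

\begin{corollary}\label{cor}
Under (A), with a sufficiently large $C$ depending on $c,K,\varepsilon,a$, blind recovery succeeds with probability $1-o(1)$ when
\[
S\ge(1+\varepsilon)\frac{\ln(nt)}{a\rho}.
\]
Conversely, suppose that all $\rho_j$ equal $\rho$, that $q>0$ is fixed, and that $s\le(1-\varepsilon)\rho^{-1}\ln n$. Then $\Plab(s)=1-o(1)$ for every matrix.
\end{corollary}

\begin{proof}
Suppose that for each pair $(i,j)$, some sample contains $j$ and no other item of test $i$. Then every zero of $\mM$ is forced by a negative test, and after that every one of $\mM$ is forced. By~\eqref{eq:cond},
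\begin{equation}\label{eq:lab}
\Plab(s)\le nt(1-a\rho)^s
\end{equation}
for every $a$-balanced matrix. Apply Theorem~\ref{thm:main} with $\varepsilon/3$ in place of $\varepsilon$, with $q=1$, and with $s=\lfloor S/(1+\varepsilon/3)\rfloor$. Then~\eqref{eq:lab} is at most $(nt)^{-\varepsilon/3}$.

For the converse, count the items that appear in no sample and whose first entry is erased. The mean is $qn(1-\rho)^s\ge n^{\varepsilon-o(1)}$, and the indicators have nonpositive covariances. By Chebyshev's inequality such an item exists with high probability. Its erased entry is undetermined.
\end{proof}

By Lemma~\ref{lem:rel}, condition (A) holds for every $a$-balanced $D$-disjunct matrix with integer $D\ge(C+1)a^{-1}\ln n$. In particular it holds for every $a$-balanced $d$-disjunct matrix when $d/\ln n\to\infty$. For all of these, $O((n/d)\log n)$ outcomes suffice in model (U).

Condition (A) also holds for designs with the optimal order $O(d\log n)$ of tests. For example, fix $h\ge2$, let $Q$ be a large prime power, and put $n=Q^h$ and $d=\lfloor Q/2\rfloor$. In the Kautz--Singleton design~\cite{ks}, the items are the polynomials of degree less than $h$ over $\mathbb F_Q$. A test prescribes the value at one of $w$ evaluation points. Each test has $n/Q$ items, so the design is $\frac12$-balanced. Two columns share at most $h-1$ tests. With $w=2(h-1)D$, any $D$ other columns therefore cover at most half of a column. For $D=O(\log n)$ the number of tests is $wQ=O(d\log n)$.

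\subsubsection{Strongly disjunct designs}

The benchmark in Theorem~\ref{thm:main} is uniqueness of the labelled solution. A labelled algorithm with prior information about $\mM$ may succeed before the solution is unique. For more strongly disjunct matrices we can match such algorithms too, because the labels can be reconstructed essentially as soon as every item has appeared.

\begin{theorem}\label{thm:coupon}
For $0<\varepsilon\le1$ there is a constant $C=C(c,K,\varepsilon)$ with the following property. In model (U), let $\mM$ be $D$-disjunct with $D\ge Cd\ln n$. Given $n$, $d$, $D$ and
\[
S\ge(1+\varepsilon)\frac nd\ln n
\]
outcomes, an algorithm recovers $\mX$ up to a row permutation with probability $1-o(1)$, in time $n^{O(\log n)}$. If $D\ge dn^\theta$ for a fixed $\theta>0$, its running time is polynomial in $n$.
\end{theorem}

No balance assumption is needed. The proof, in Appendix~\ref{app:coupon}, discards the frequently positive tests and applies Proposition~\ref{prop:gen} to the rest. In this range, any procedure that uses $(\mX,\mY)$ can be run from $\mY$ alone, with the items renamed.

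\subsection{On the reliability assumption}

A vanishing decoding error is not enough for Theorem~\ref{thm:main}, even if only $\mM$ is wanted.

\begin{prop}\label{prop:nec}
In model (I), let all prevalences equal $\rho=n^{-c}$, and fix $0<\theta<c$. There are two $\frac12$-balanced matrices with $\err\le2n^{-\theta}$ for which the following hold. The labelled problem has a unique solution with high probability after $O(n^c\log n)$ samples. Any blind algorithm that recovers each matrix with probability at least $2/3$ needs $\Omega(n^{2c-\theta})$ samples.
\end{prop}

\begin{proof}
Put $w=\lfloor n^{c-\theta}\rfloor$. Both matrices test the items $w+2,\dots,n$ individually and have one further test. This test is $[w]$ in the first matrix and $[w+1]$ in the second. Declaring the first $w+1$ items non-defective shows that $\err\le(w+1)\rho\le2n^{-\theta}$. The labelled bound follows from~\eqref{eq:lab}.

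The two outcome distributions differ only in the further test, which is independent of the rest. Their $\chi^2$ divergence is
\[
\frac{\rho^2(1-\rho)^w}{1-(1-\rho)^w}\le\frac{2\rho}w.
\]
This also bounds the Kullback--Leibler divergence. By Pinsker's inequality, the total variation distance for $S$ samples is at most $\sqrt{S\rho/w}$. It must be at least $1/3$, so $S\ge w/(9\rho)$.
\end{proof}

\section{On noisy outcomes}

Suppose now that the entries of $\mY$ are observed through independent copies of a binary channel. A zero is flipped with probability $\xi_0$ and a one with probability $\xi_1$. Intersections of outcomes no longer give the columns. However, Lemma~\ref{lem:cover} holds for every increasing event, including the event that most of a set of tests is covered.

\begin{theorem}\label{thm:noise}
Fix $a,\kappa\in(0,1)$ and $\xi_0,\xi_1\ge0$ with $\xi_0+\xi_1<1$. There is a constant $C$ with the following property. Consider model (U), or model (I) with all $\rho_j=d/n$ and $d\ge1$. Suppose that
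\begin{itemize}
\item $\mM$ is $a$-balanced and every column has weight at least $C\ln n$;
\item any union of at most $C\ln n$ other columns misses at least a fraction $\kappa$ of each column.
\end{itemize}
Then an algorithm that knows $n$, $d$ and the constants uses at most $C(n/d)\ln n$ noisy outcomes and recovers $\mM$ and $\mX$, up to renaming the items, with probability at least $1-1/n$. Its running time is $n^{O(\log n)}$.
\end{theorem}

The proof is in Appendix~\ref{app:noise}. The Kautz--Singleton designs above satisfy the hypotheses with $a=\kappa=\frac12$ and $O(d\log n)$ tests. By Corollary~\ref{cor}, this order of samples is needed even with labels and without noise.

\section{Conclusion}

For a balanced design with a sufficiently small polynomial decoding error, the outcomes alone give the measurement matrix and the defective sets. The number of samples is within a factor $1+\varepsilon$ of the number that makes the labelled completion unique. The reason is that any other plausible candidate for a column is either part of a column or can be assembled from a few outcomes that do not contain it.

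Two questions remain. Our running time is quasi-polynomial for designs with $O(d\log n)$ tests, and we prove no computational lower bound. Under noise we need error-tolerant disjunctness and lose a constant factor. We do not know whether reliability of an arbitrary noisy decoder would suffice.

\appendices

\section{Proof of Lemma~\ref{lem:rel}}\label{app:rel}

First consider model (I). Fix $j$, and let $p_j=\Pr(\cA_j\subseteq\by(\bx\setminus\{j\}))$. On this event, which is independent of the status of $j$, the outcome is the same whether or not $j$ is defective. So every decoder errs with probability at least $p_j\min\{\rho_j,1-\rho_j\}$. This gives
\begin{equation}\label{eq:pj}
p_j\le n^K\err(\mM).
\end{equation}

The following search decides whether $\cA_j\subseteq\by(\bz\setminus\{j\})$. Start with $\cW=\emptyset$. If $\cA_j\subseteq\by(\cW)$, answer yes. Otherwise begin a \emph{round}: take the first test in $\cA_j\setminus\by(\cW)$, and inspect its uninspected items other than $j$, one at a time. If a member of $\bz$ is found, add it to $\cW$, end the round and repeat. If none is found, answer no. All previously inspected items of the chosen test lie outside $\bz$, so the answer is correct.

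Let $\bz$ be the union of $r$ samples. Its items are present independently, with probabilities $\rho'_u=1-(1-\rho_u)^r\in[\rho_u,r\rho_u]$. Given the past, a round answers no with probability at least $a^r$. So $|\cW|$ reaches $D+1$ with probability at most $(1-a^r)^{D+1}$.

A run that answers yes with $|\cW|\le D$ has at most $D$ positive inspections. Its probability for $\bz$ is therefore at most $r^D$ times its probability for one sample. Summing over these runs,
\begin{equation}\label{eq:search}
\Pr\big(\cA_j\subseteq\by(\bz\setminus\{j\})\big)\le r^Dp_j+(1-a^r)^{D+1}.
\end{equation}
With~\eqref{eq:pj}, this proves the first claim in model (I).

If $\mM$ is $D$-disjunct, no run answers yes with $|\cW|\le D$. Taking $r=1$ gives $p_j\le(1-a)^{D+1}$. COMP errs with probability at most $\sum_jp_j$, which proves the second claim.

Now consider model (U). A test with $k$ items is negative with probability $\binom{n-d}k/\binom nk\le(1-d/n)^k$. So $\mM$ is also $a$-balanced for independent defectives of prevalence $d/n$, and the arguments above apply to them. A binomial distribution with integer mean has its mean as a median~\cite{kb}. Hence an independent sample has at least $d$ defectives with probability at least $1/2$, and given this, it can be coupled to contain a uniform $d$-set. An increasing event of $r$ samples is thus at most $2^r$ times as likely in (U) as for independent defectives. This completes the proof.\hfill$\square$

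\section{Proof of Theorem~\ref{thm:coupon}}\label{app:coupon}

We may take $D$ to be an integer. Put
\[
\pi=\max\left\{n^{-c/2},\ \frac{20(K+1)d\ln n}{D}\right\},\qquad
m=\left\lceil\frac{\ln^2n}\pi\right\rceil,\qquad
b=\left\lceil\frac{(K+3)\ln n}{\ln(1/\pi)}\right\rceil.
\]
Choose $0<\gamma<1$ with $\gamma\ln(2e/\gamma)\le\varepsilon/6$. Let $r$ be given by~\eqref{eq:par} with $\varepsilon/3$ in place of $\varepsilon$. For large $C$ we have $\pi<1$, $b\le\gamma\ln n$ and $D\ge2rd$.

Keep a test if it is positive in at most $\pi m/2$ of the first $m$ outcomes. Let $\mM'$ consist of the kept rows. By Chernoff's bound, with probability $1-o(1)$ every kept test is positive with probability at most $\pi$, and every discarded test is positive with probability at least $\pi/4$. Condition on the first $m$ samples and assume this.

We show that $\mM'$ is $rd$-disjunct. Fix $j$. A discarded test has at least $\pi n/(4d)\ge2$ items, and hence at least $\pi n/(8d)$ items other than $j$. Draw $\lfloor D/2\rfloor\ge0.4D$ items independently and uniformly from $[n]\setminus\{j\}$. They all miss this test with probability at most
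\[
\exp\big(-0.4D\pi/(8d)\big)\le n^{-K-1}.
\]
So some set of at most $D/2$ items other than $j$ meets every discarded test. If $rd$ other columns covered column $j$ of $\mM'$, then at most $D$ other columns would cover column $j$ of $\mM$. This is impossible, so $\eta_r=0$ for $\mM'$.

Run Algorithm~\ref{alg}, with $\varepsilon/3$ and the above $b$, on the kept rows of the other $S-m$ outcomes. Put $s=\lceil(1+\varepsilon/3)(n/d)\ln n\rceil$. Since $m=o(n/d)$, we have $S-m\ge(1+\varepsilon/3)s$. The number of appearances of an item in $s$ samples is binomial with mean $\mu\in[(1+\varepsilon/3)\ln n,\,2\ln n]$. It is at most $\gamma\ln n$ with probability at most
\[
e^{-\mu}\Big(\frac{e\mu}{\gamma\ln n}\Big)^{\gamma\ln n}\le n^{-1-\varepsilon/6}.
\]
Also $nt\pi^b\le n^{-2}$. By~\eqref{eq:cond}, it follows that $e(s)\le n^{-\varepsilon/6}+n^{-2}$ for $\mM'$.

Proposition~\ref{prop:gen} now recovers $\mM'$ and the last $S-m$ samples with probability $1-o(1)$. As $\mM'$ is $d$-disjunct, COMP decodes the first $m$ samples. The running time is $n^{O(b)}$, and $b=O(1)$ if $D\ge dn^\theta$.\hfill$\square$

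\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

\subsection{Algorithm}

Put $\rho=d/n$ and $\Lambda=(1-\xi_0-\xi_1)^{-1}$. In this appendix the parameters are
\[
g=\Big\lceil\frac{12}c\Big\rceil,\quad r=2g+1,\quad\tau=\frac{\kappa a^r}{12},\quad\gamma=\frac a{100\Lambda},\quad
b=\Big\lceil\frac{8(K+3)\Lambda^2\ln n}{a^2}\Big\rceil.
\]
Use a first batch of $\lceil2b/\rho\rceil$ samples and a second batch $\cV$ of $\lceil rb/(\gamma^2\rho)\rceil$ samples. Put $L=\rho|\cV|$ and $\cV_j=\cX_j\cap\cV$. The total number $S$ of samples is $O(\rho^{-1}\ln n)$, so $S\le n^2/2$.

For an observed bit $\tilde y_{i\sigma}$, let $w_{i\sigma}=\Lambda(1-\xi_1-\tilde y_{i\sigma})$. Given $\mX$, these variables are independent and have means $1-y_{i\sigma}$. Each lies in an interval of length $\Lambda$ that contains zero. For a nonempty set $\cF$ of tests, define
\[
u_\cF(\bz)=\frac{|\cF\setminus\by(\bz)|}{|\cF|},\qquad
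\hat u_\cF(\Sigma)=\frac1{|\cF|}\sum_{i\in\cF}\prod_{\sigma\in\Sigma}w_{i\sigma}.
\]
Given $\mX$, the mean of $\hat u_\cF(\Sigma)$ is $u_\cF(\bx_\Sigma)$, where $\bx_\Sigma=\bigcup_{\sigma\in\Sigma}\bx_\sigma$. In place of $\com$ and the earlier $\occ$, use
\[
\est(\cB)=\Big\{i:\sum_{\sigma\in\cB}(w_{i\sigma}-a/2)\le0\Big\},\qquad
\occ(\cF)=\{\sigma\in\cV:\hat u_\cF(\{\sigma\})\le\tau\}.
\]

The \emph{candidates} are the sets $\est(\cB)$ of size at least $C\ln n$, where $\cB$ consists of $b$ samples of the first batch. There are at most $n^{2b}$ candidates, and they are independent of the second batch. Accept a candidate $\cF$ if
\begin{itemize}
\item $(1-\gamma)L\le|\occ(\cF)|\le(1+\gamma)L$, and
\item $\hat u_\cF(\Sigma)>3\tau$ for every $\Sigma\subseteq\cV\setminus\occ(\cF)$ with $1\le|\Sigma|\le r$.
\end{itemize}
Output as columns the distinct sets $\est(\occ(\cF))$ with $\cF$ accepted. Declare the item with column $\cA$ defective in sample $\sigma$ if $\hat u_\cA(\{\sigma\})\le\tau$. The running time is $n^{O(\log n)}$.

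\subsection{Five likely events}

For large $C$, each of the following fails with probability $O(n^{-2})$.

\emph{Event 1.} Each item $j$ appears at least $b$ times in the first batch, and $\big||\cV_j|-L\big|\le\gamma L$. Moreover, let $\cB$ be either its first $b$ appearances or $\cV_j$. Then the average of $w_{i\sigma}$ over $\cB$ is at most $a/4$ for $i\in\cA_j$, and at least $3a/4$ for $i\notin\cA_j$.

The counts follow from Chernoff's bound. Given $\cX_j$, the terms of each average are independent. Their mean is $0$ for $i\in\cA_j$, and at least $a$ otherwise, by~\eqref{eq:cond}. By Hoeffding's inequality, each average with at least $b$ terms fails with probability at most $\exp(-ba^2/(8\Lambda^2))\le n^{-K-3}$.

\emph{Event 2.} For all $j$ and all $\Sigma$ with $|\Sigma|\le r$, we have $u_{\cA_j}(\bx_\Sigma\setminus\{j\})>6\tau$.

Put $\alpha=a^r$ and $D=\lfloor C\ln n\rfloor$, and let $\bz$ be a union of $r$ samples in model (I). Run at most $D$ rounds of the search in Appendix~\ref{app:rel}, but choose each test uniformly from $\cA_j\setminus\by(\cW)$. This set always has at least $\kappa|\cA_j|$ elements. All $D$ rounds find an item with probability at most $(1-\alpha)^D$.

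Now fix $\bz$ with $u_{\cA_j}(\bz\setminus\{j\})\le6\tau=\kappa\alpha/2$. Over the choice of tests, each round finds an item with conditional probability at least $1-\alpha/2$. Comparing the two bounds,
\[
\Pr\big(u_{\cA_j}(\bz\setminus\{j\})\le6\tau\big)\le\Big(\frac{1-\alpha}{1-\alpha/2}\Big)^D\le(1-\alpha/2)^D.
\]
The event is increasing, so model (U) costs a factor $2^r$ as before. A union bound over at most $nS^r$ choices suffices when $C$ is large.

\emph{Event 3.} Call a set $\Sigma$ with $1\le|\Sigma|\le r$ \emph{deviant for $\cF$} if $|\hat u_\cF(\Sigma)-u_\cF(\bx_\Sigma)|>\tau$. No true column has a deviant set. For each candidate $\cF$, some set $\cZ_\cF\subseteq\cV$ of size at most $\gamma L$ meets all deviant subsets of $\cV$.

For a fixed $\cF$ with $|\cF|\ge C\ln n$, Hoeffding's inequality shows that, given $\mX$, a set is deviant with probability at most
\[
2\exp\big(-\tau^2|\cF|/(2\Lambda^{2r})\big)\le n^{-2r-3}.
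\]
There are at most $n^{2r}$ sets $\Sigma$, which settles the true columns. For candidates, also condition on the first batch. Disjoint subsets of $\cV$ are deviant independently. So a candidate has $b$ disjoint deviant sets with probability at most $n^{-3b}$, and we sum over $n^{2b}$ candidates. Take $\cZ_\cF$ to be the union of a maximal disjoint family of deviant sets. Its size is at most $rb\le\gamma L$.

\emph{Event 4.} Put $\cH_\cF=\{\bz:u_\cF(\bz)\le2\tau\}$. Every candidate with $|\occ(\cF)|\ge L/2$ satisfies $\Pr(\bx\in\cH_\cF)\ge n^{-3}$.

If this probability is smaller, then each sample of $\cV$ lies in $\occ(\cF)$ independently with probability at most $2n^{-3}$. Indeed, it must belong to $\cH_\cF$ or be deviant. So $|\occ(\cF)|\ge L/2$ has probability at most $(2|\cV|n^{-3})^{L/2}\le n^{-3b}$. Sum over the candidates.

\emph{Event 5.} For every candidate with $\Pr(\bx\in\cH_\cF)\ge n^{-3}$, the conclusion of Lemma~\ref{lem:cover} holds for $\cH_\cF$ and the samples in $\cV$.

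The lemma applies because $\lambda^{-g}\le n^{-3}$ and $|\cV|\ge Ln^c$. The total failure probability is at most $n^{2b}\exp(-n^{3c/4}/20)$.

\subsection{Correctness}

Assume all five events. By Event 1, each $\cA_j$ is a candidate and $\est(\cV_j)=\cA_j$. By Events 2 and 3, $\hat u_{\cA_j}(\{\sigma\})\le\tau$ if $j\in\bx_\sigma$, while $\hat u_{\cA_j}(\Sigma)>5\tau$ if $j\notin\bx_\Sigma$ and $1\le|\Sigma|\le r$. Hence $\occ(\cA_j)=\cV_j$, the column $\cA_j$ is accepted and output, and its item is decoded correctly in every sample.

Conversely, let $\cF$ be accepted. The set $\occ(\cF)\cup\cZ_\cF$ has size at most $2L\le|\cV|/(5\lambda)$. By Events 4 and 5, there are $g+1$ samples of $\cV$ outside this set and at most $g$ items whose union lies in $\cH_\cF$. Suppose that each of these items appeared in a sample of $\cV$ outside the same set. We would obtain a set $\Sigma$ of at most $r$ samples with $u_\cF(\bx_\Sigma)\le2\tau$. It avoids $\cZ_\cF$, so $\hat u_\cF(\Sigma)\le3\tau$. This contradicts acceptance.

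Therefore $\cV_j\subseteq\occ(\cF)\cup\cZ_\cF$ for some $j$. It follows that $|\cV_j\setminus\occ(\cF)|\le\gamma L$ and $|\occ(\cF)\setminus\cV_j|\le3\gamma L$. Replacing $\cV_j$ by $\occ(\cF)$ thus changes each sum in the definition of $\est$ by at most $8\gamma\Lambda L<aL/8$. By Event 1, the sum over $\cV_j$ has absolute value at least $a|\cV_j|/4\ge aL/8$. Its sign is unchanged, so $\est(\occ(\cF))=\cA_j$. The columns are distinct by hypothesis, and the output is exactly $\{\cA_1,\dots,\cA_n\}$.\hfill$\square$

\end{document}
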